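\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hS}{\bs{\hat\Sigma}}
\newcommand{\bstar}{\bs{\beta^*}}
\newcommand{\blasso}{\bs{\hat\beta_\lambda}}
\newcommand{\bphi}{\bs{\phi}}

\begin{document}

\title{A Sharp Threshold for Debiasing the LASSO\\ under Adaptive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a well-conditioned sensing matrix is chosen in advance, the debiased \textsc{Lasso} estimates one entry of a sufficiently sparse signal with error of order $n^{-1/2}$. We determine what remains of this guarantee when each row of the matrix may depend on the earlier measurements. Suppose that the signal has $s$ nonzero entries out of $p$, and that each of $B$ consecutive blocks of rows turns out to be a restricted isometry with constant $\delta$. We prove that the rate $n^{-1/2}$ has a sharp threshold at
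\[ B^*=\frac{\log(s\log p)}{2\log(1/\delta)}. \]
Outside a window of width $O(\log B^*)$, adaptivity multiplies the minimax error by a factor of order $\delta^B\sqrt{s\log p}$ when $B<B^*$, and of order $\sqrt{B/(B-B^*)}$ when $B>B^*$. The upper bound is attained by a one-pass, closed-form recursion that does not use the sensing policy. The lower bound holds for all estimators, even when the policy is known. In particular, under the usual restricted isometry condition ($B=1$), one entry is as hard to estimate as the whole signal, and the closed-form weights of \cite{BSSR} are minimax optimal.
\end{abstract}

\section{Introduction}
The \textsc{Lasso} recovers an $s$-sparse signal in $\R^p$ from $n$ noisy linear measurements with Euclidean error of order $\sqrt{s\log p/n}$. Debiasing \cite{ZZ,vdG,JM14} adds a weighted sum of residuals to the estimate and reduces the error in a single entry to order $n^{-1/2}$. This makes short confidence intervals possible. The weights of \cite{JM14} solve a convex program. Banerjee, Saunderson, Srivastava and Rajwade \cite{BSSR} showed that for nearly orthogonal columns the solution is a multiple of one column of the sensing matrix, and they proposed this closed form for measurements that arrive in a stream.

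A stream allows later measurements to be chosen in the light of earlier ones, as in sequential experiments, bandit algorithms and feedback control. The error bounds for the \textsc{Lasso} are unaffected by this, since they hold whenever the realized matrix is well conditioned. It is natural to ask whether debiasing is equally robust, and if it is not, how much more must be required of the realized matrix.

Earlier work gives partial answers. Lai and Wei \cite{LW} proved asymptotic normality in fixed dimension when the Gram matrix has a deterministic limit after scaling; see \cite{Shen} for a recent directional form of stability. Weights that depend only on the past were used for debiasing in \cite{DMST}. Deshpande, Javanmard and Mehrabi \cite{DJM} carried this idea to sparse regression for two models, autoregressions and batched sampling, and showed by simulation that ordinary debiasing can fail. The methods of \cite{LKW} use known randomization probabilities, and those of \cite{Lin} assume that most covariates are not adaptive. On the negative side, \cite{Khamaru} (see also \cite{Lattimore} and \cite[Proposition~2.2]{Lin}) proved that adaptivity can inflate the squared error of one entry, normalized by the realized Gram matrix, by a factor $p\log n$. That bound concerns dense signals with $n\gtrsim p^3$, and it does not impose good conditioning on the matrix.

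In this work, we find the minimax error for one entry of a sparse signal over all policies whose realized matrix is well conditioned on each of $B$ consecutive blocks of rows (Theorem~\ref{th:main}). With one block and a fixed isometry constant $\delta$, no method improves on the rate of the \textsc{Lasso}. Each further block multiplies the error by $\delta$, and the parametric rate returns after about $B^*$ blocks. The upper bound comes from applying the closed form of \cite{BSSR} block by block. The lower bound is the main contribution. It rests on a sensing policy that learns \emph{which} sparse vector is present without learning \emph{whether} any vector is present (Lemma~\ref{le:covert}).

\paragraph{Notation:} Matrices and vectors are written in bold. We write $\bs a_{t.}$ and $\bs a_{.l}$ for the rows and columns of $\bs A$, $\bs e_j$ for a standard basis vector, and $[B]=\{1,\dots,B\}$. The subspace of vectors supported on $\Gamma\subseteq[p]$ is $\R^\Gamma$. The soft-thresholding map $S_\mu$ replaces each entry $x$ by $\mathrm{sign}(x)\max\{|x|-\mu,0\}$. Total variation distance and Kullback--Leibler divergence are $\TV$ and $\KL$. We fix $\delta_0\in(0,1)$ and $\gamma\in(0,1/2)$. Positive constants $c,C$ depend only on these two numbers and may change from line to line, and $\asymp$ denotes equality up to such constants.

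\section{An Overview of Debiasing under Adaptive Sensing}
We observe
\begin{equation}\label{eq:model}
y_t=\bs a_{t.}^\top\bstar+\eta_t,\qquad t\in[n],
\end{equation}
where $\|\bstar\|_0\le s$ and the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. A \emph{policy} specifies each row $\bs a_{t.}$ as a function of $y_1,\dots,y_{t-1}$ and of a random seed independent of the noise. It has no other access to $\bstar$. It is \emph{non-adaptive} if the rows depend on the seed alone. The aim is to estimate $\beta^*_j$ for a given $j$.

Let $\blasso$ minimize $\frac1{2n}\|\bs y-\bs{A\beta}\|_2^2+\lambda\|\bs\beta\|_1$, with $\lambda:=6\sigma\sqrt{\log p/n}$. For a weight vector $\bs w\in\R^n$, the debiased estimate is
\begin{equation}\label{eq:debiased}
\hat\beta_{dj}:=\hat\beta_{\lambda j}+\frac1n\bs w^\top(\bs y-\bs A\blasso),
\end{equation}
and its error is
\begin{equation}\label{eq:decomp}
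\hat\beta_{dj}-\beta^*_j=\frac1n\bs w^\top\bs\eta+\Big(\bs e_j-\frac1n\bs A^\top\bs w\Big)^{\!\top}(\blasso-\bstar).
\end{equation}
In the parameterization of \cite{BSSR}, the weights of \cite{JM14} solve
\begin{equation}\label{eq:program}
\text{minimize }\ \frac1n\|\bs w\|_2^2\quad\text{subject to }\ \Big\|\frac1n\bs A^\top\bs w-\bs e_j\Big\|_\infty\le\mu .
\end{equation}
Let $\rho:=\max_{i\ne l}|\bs a_{.i}^\top\bs a_{.l}|/\|\bs a_{.l}\|_2^2$. Theorem~1 of \cite{BSSR} states that for $\rho/(1+\rho)\le\mu\le1$ the solution is
\begin{equation}\label{eq:closed}
\bs w=\frac{n(1-\mu)}{\|\bs a_{.j}\|_2^2}\,\bs a_{.j}.
\end{equation}
For smaller $\mu$, the optimal $w_t$ depends on later rows. Under an adaptive policy these rows depend on $\eta_t$, so the first term of \eqref{eq:decomp} need not be centered. The weights \eqref{eq:closed} avoid this difficulty, because up to a common scalar $w_t$ depends on row $t$ only.

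\subsection{Regular Matrices and the Minimax Error}
Let $n=Bh$. Divide $\bs A$ into consecutive blocks $\bs A_1,\dots,\bs A_B$ of $h$ rows, and put $\hS_b:=\bs A_b^\top\bs A_b/h$. Given an integer $k$ and $\delta\in(0,\delta_0]$, we call $\bs A$ \emph{regular} if
\begin{equation}\label{eq:rip}
\big|\bs v^\top\hS_b\bs v-\|\bs v\|_2^2\big|\le\delta\|\bs v\|_2^2\qquad\text{for all $b\in[B]$ and all $k$-sparse $\bs v$.}
\end{equation}
For $B=1$ this is the restricted isometry property. For larger $B$ it is a sparse version of the persistent excitation condition of adaptive control. Blocks whose sparse eigenvalues lie in $[C_{\min},C_{\max}]$ satisfy \eqref{eq:rip} after rescaling, with $\delta=(C_{\max}-C_{\min})/(C_{\max}+C_{\min})$. The condition does not require the policy to randomize, or the Gram matrix to converge.

A policy is \emph{regular} if, for every $\bstar$, it produces a regular matrix with probability at least $1-1/p$. The \emph{minimax error} $\mathcal R$ is the infimum of all $r$ such that every regular policy admits an estimator $\tilde\beta$ with
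\[ \sup_{\|\bstar\|_0\le s}P\big(|\tilde\beta-\beta_j^*|>r\big)\le0.05 . \]
The estimator may use the policy, the seed, $s$ and $\sigma$. We write $\mathcal R_{\rm na}$ for the same quantity over non-adaptive regular policies. We use the following conditions, in which $C_0$ is a sufficiently large constant.
\begin{enumerate}
\item[\textbf{S1:}] $k\ge400s/(1-\delta)$.
\item[\textbf{S2:}] $2\le s\le p^\gamma$ and $\max\{B(s\log p)^2,\ C_0B^4\delta^{-2}k\log p\}\le n\le p$.
\end{enumerate}
The values of $B$ that matter are logarithmic in $n$. Thus, up to logarithmic factors, \textbf{S2} asks for the usual sample size $n\gtrsim(s\log p)^2$ of \cite{JM14,BSSR} and allows the usual order $k\asymp\delta^2n/\log p$.

Our benchmark is the non-adaptive rate. It follows from the arguments of \cite{JM14,CG,JM18}, and we include a proof in Appendix~\ref{app:na}.

\begin{lemma}\label{le:na}
Under \textbf{S1} and \textbf{S2},
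$\displaystyle \mathcal R_{\rm na}\asymp\frac{\sigma}{\sqrt n}\Big(1+\delta s\sqrt{\frac{\log p}{k}}\Big)$.
This rate is attained by the solution of \eqref{eq:program} with a suitable $\mu\asymp\delta/\sqrt k$.
\end{lemma}
Without adaptivity, then, the number of blocks plays no role.

\section{The Price of Adaptivity}

\subsection{A Closed-Form Recursion for the Weights}
Algorithm~\ref{alg:w} applies the weights \eqref{eq:closed}, up to scale, on the first $F$ blocks. It records the resulting imbalance in a vector $\bs r_b$, and uses the next block to correct the part of $\bs r_b$ that exceeds $\mu$. The last $B-F$ blocks serve only for correction. The recursion is related to the iterative construction of dual certificates in \cite{CT}, to the golfing scheme of \cite{Gross}, and to the online weights of \cite{DMST}.

\begin{algorithm}[H]
\caption{Construction of $\bs w$}\label{alg:w}
\begin{algorithmic}[1]
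\REQUIRE Blocks $\bs A_1,\dots,\bs A_B$, index $j$, parameters $k$, $\delta$ and $F\in[B]$
\ENSURE Weights $\bs w=(\bs w^{(1)},\dots,\bs w^{(B)})$
\STATE Set $k':=\lfloor k/2\rfloor$, $\mu:=\delta/((1-\delta)\sqrt{k'})$ and $\bs r_0:=\bs0$.
\STATE Set $f_b:=1/F$ for $b\le F$ and $f_b:=0$ for $b>F$.
\STATE For $b=1,\dots,B$, compute
\[ \bs m_b:=f_b\bs e_j+S_\mu(\bs r_{b-1}),\quad \bs w^{(b)}:=B\bs A_b\bs m_b,\quad \bs r_b:=\bs r_{b-1}+f_b\bs e_j-\hS_b\bs m_b . \]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Assume \textbf{S1}, and define $\hat\beta_{dj}$ by \eqref{eq:debiased} and Algorithm~\ref{alg:w}. For every policy, every $s$-sparse $\bstar$ and every $x>0$, with probability at least $1-2e^{-x^2/2}-2/p$, either $\bs A$ is not regular or
\begin{equation}\label{eq:upper}
|\hat\beta_{dj}-\beta^*_j|\le\frac{C\sigma}{\sqrt n}\left(x\sqrt{\frac BF}+\frac{\delta^{B-F+1}}{F}\sqrt{s\log p}+\delta s\sqrt{\frac{\log p}k}\right).
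\end{equation}
\end{theorem}
The proof is given in Appendix~\ref{app:upper}.

\paragraph{Remarks:}
\begin{enumerate}
\item The weights are computed in one pass over the rows, with $O(np)$ operations and $O(p)$ working memory. For $B=1$ they are $\bs w=\bs a_{.j}$.
\item The first term in \eqref{eq:upper} bounds the noise in \eqref{eq:decomp}, and the other two bound the bias. The noise can be made exactly Gaussian. The proof shows that $\|\bs w\|_2^2\le nV$ on regular matrices, where $V:=(1+\delta)B/((1-\delta)^2F)$. Set the weights to zero from the first time this bound would be exceeded, and let $\zeta$ be an independent standard Gaussian variable. Then $\bs w^\top\bs\eta+\sigma(nV-\|\bs w\|_2^2)^{1/2}\zeta$ has law $\mathcal N(0,\sigma^2nV)$. Indeed, for each real $u$, the partial products of $\exp(\mathrm iuw_t\eta_t+u^2\sigma^2w_t^2/2)$ form a bounded martingale.
\end{enumerate}

\subsection{A Policy that Hides One Entry}
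The middle term of \eqref{eq:upper} decays at the rate of gradient descent with a fixed step. One might hope to accelerate it, or to remove it by using the policy. The next theorem rules out both. It constructs a policy under which the last $H$ blocks give almost no help in testing whether $\beta_j^*=0$.

\begin{theorem}\label{th:lower}
There are constants $c,C_1>0$ for which the following holds. Assume \textbf{S2}, and let $H\in[B]$ satisfy $4H\le s$ and
\begin{equation}\label{eq:energy}
\delta^{2H}s\log p\ge C_1B^7\log(2B/\delta).
\end{equation}
Put
\begin{equation}\label{eq:theta}
\theta:=\frac{c\,\sigma}{\sqrt n}\min\left\{\delta^H\sqrt{s\log p},\ \sqrt{\frac B{B-H}}\right\},
\end{equation}
where the second entry is $+\infty$ if $H=B$. Then there are a regular policy and a prior $\pi$ on $s$-sparse vectors with $j^{\text{th}}$ entry $\theta$ such that
\[ \TV(P_\pi,P_{\bs0})\le1/10 . \]
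Here $P_\pi$ and $P_{\bs 0}$ are the laws of the seed and the data when $\bstar\sim\pi$ and when $\bstar=\bs0$. In particular, $\mathcal R\ge\theta/2$.
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item The theorem also applies to intervals of random length. Under this policy and $\bstar=\bs0$, any interval with $95\%$ coverage for all $s$-sparse signals contains both $0$ and $\theta$ with probability at least $0.8$.
\item Take $B=1$, and assume \textbf{S1}, \textbf{S2}, $s\ge4$ and $\delta^2s\log p\ge C_1\log(2/\delta)$. Theorems~\ref{th:upper} and~\ref{th:lower} give
\[ \mathcal R\asymp\delta\sigma\sqrt{s\log p/n},\qquad\text{uniformly in }\delta\le\delta_0 . \]
The weights \eqref{eq:closed} with $\mu=\rho/(1+\rho)$ attain this rate. On regular matrices they equal $(1+O(\delta))\bs a_{.j}$, and the optimality conditions of the \textsc{Lasso} give $|\bs a_{.j}^\top(\bs y-\bs A\blasso)|\le n\lambda$. The estimate therefore differs from that of Theorem~\ref{th:upper} by $O(\delta\lambda)$. So the closed form is minimax optimal under adaptive sensing, even for correlated columns.
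\end{enumerate}

The proof of Theorem~\ref{th:lower} is given in Appendix~\ref{app:lower}, and we outline it here. Let $q:=\lfloor\sqrt p\rfloor$ and $c_0:=(1/2-\gamma)/8$. Divide the coordinates of $\R^{dq}$ into $d$ sections of size $q$. Let $\mathcal V_d$ be the set of unit vectors with exactly one nonzero entry, equal to $d^{-1/2}$, in each section. The main tool is the following lemma, in which $\sigma=1$ and the seed consists of independent standard Gaussian vectors $\bs g_t\in\R^{dq}$.

\begin{lemma}\label{le:covert}
Let $p\ge C$, $d\le p^\gamma$, $1\le T'\le T$, $\epsilon\in(0,1/4]$ and $\tau>0$. Suppose that
\[ 2\epsilon^{-2}\log(1/\epsilon)\le T\tau^2\le c_0d\log p,\qquad \sqrt T\tau^2\le1/8 . \]
Then there are a codebook $\mathcal C\subseteq\mathcal V_d$, a policy with $T+T'$ rows and a decoder $\hat\bphi$ with values in $\mathcal C$ that have the following properties.
\begin{enumerate}
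\item[(a)] The first $T$ rows are $\bs g_t$. The remaining rows are $\bs P_t\bs g_t$, where $\bs P_t$ is an orthogonal projection determined by $(\bs g_i,y_i)_{i<t}$.
\item[(b)] Let $Q$ be the law of $(\bs g_t,y_t)_{t\le T+T'}$ when the signal is $\tau\bphi$ with $\bphi$ uniform on $\mathcal C$, and let $Q_0$ be the law when the signal is zero. Then
\[ \KL(Q\,\|\,Q_0)\le C\big(\epsilon+\sqrt T\tau^2+p^{-3c_0}\big). \]
\item[(c)] When the signal is $\tau\bphi$ with $\bphi$ uniform on $\mathcal C$, $P(\hat\bphi\ne\bphi)\le C\epsilon T/T'$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:covert}. The codebook is slightly too large to be decoded from the first $T$ rows, which leaves the data close to pure noise. This is the soft covering phenomenon of \cite{Wyner,Hayashi}; see also \cite{RXZ} for sparse regression. The remaining rows are orthogonal to the current posterior mean. They complete the decoding while each new measurement still looks like noise. A similar projection is used in \cite{EKZ} to conserve an integral under stochastic localization.

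To hide $\beta^*_j=\theta$, we add to $\theta\bs e_j$ one codeword for each of the last $H$ blocks. The codewords have disjoint supports and geometrically increasing norms. In each of these blocks, the policy decodes one more codeword. It then measures the coordinates treated earlier, including $j$, only in directions orthogonal to the part of the signal decoded so far. These measurements are pure noise under both hypotheses. The block is still well conditioned, because the omitted direction is close to the newest codeword, which has just been measured. The isometry constant of the block is essentially the ratio of the norms of two successive partial sums. This is the source of the factor $\delta^H$.

\subsection{The Minimax Rate}
We now fix $\delta=\delta_0$ and put
\[ B^*:=\frac{\log(s\log p)}{2\log(1/\delta)},\qquad \omega:=\frac{4\log B^*}{\log(1/\delta)} . \]

\begin{theorem}\label{th:main}
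Assume \textbf{S1}, \textbf{S2} and $s\ge4B^*$. For all sufficiently large $p$ and $|B-B^*|\ge\omega$,
\[
\mathcal R\asymp\frac\sigma{\sqrt n}\left(\psi+s\sqrt{\frac{\log p}k}\right),\qquad
\psi:=\begin{cases}\delta^B\sqrt{s\log p}&\text{if }B\le B^*-\omega,\\[1mm] \sqrt{B/(B-B^*)}&\text{if }B\ge B^*+\omega.\end{cases}
\]
This rate is attained by Algorithm~\ref{alg:w} with $F=\max\{1,\lceil B-B^*\rceil\}$.

Furthermore, consider any sequence of problems satisfying \textbf{S1}, \textbf{S2} and $s\ge 4B^*$, with $p\to\infty$ and $s^2\log p=O(k)$. Then
\[ \mathcal R=O(\sigma/\sqrt n)\quad\text{if and only if}\quad\liminf B/B^*>1 . \]
\end{theorem}
The proof is given in Appendix~\ref{app:main}.

\paragraph{Remarks:}
\begin{enumerate}
\item Compared with Lemma~\ref{le:na}, adaptivity replaces the term $1$ by $\psi$. Above the threshold, the effective sample size is $n(1-B^*/B)$, as though $B^*$ blocks had been discarded.
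\item The condition $s\ge4B^*$ holds as soon as $s\ge C\log\log p$.
\item We do not determine the exact order when $|B-B^*|<\omega$. There the proof gives a lower bound with $\sqrt{B^*/\log B^*}$ in place of $\psi$, and an upper bound with $(B^*)^4$.
\end{enumerate}

\section{Conclusion}
Under adaptive sensing, a well-conditioned matrix suffices for the \textsc{Lasso} but does not suffice for debiasing. The parametric rate can be guaranteed exactly when good conditioning persists over more than about $\log(s\log p)/(2\log(1/\delta))$ blocks. On both sides of this threshold, a closed-form recursion that ignores the policy achieves the minimax rate of estimators that know it. Our lower bound uses a policy that averages over a codebook of exponential size. We do not know whether a policy running in polynomial time can force the same error.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}
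\paragraph{The recursion:} Suppose that $\bs A$ is regular. Let $\|\bs x\|_{(k')}$ be the Euclidean norm of the $k'$ largest entries of $\bs x$ in absolute value. This is a norm, and it is monotone in the absolute values of the entries. By \eqref{eq:rip}, every principal submatrix of $\bs I-\hS_b$ of order at most $2k'$ has operator norm at most $\delta$. Hence
\begin{equation}\label{eq:leak}
\|(\bs I-\hS_b)\bs m\|_{(k')}\le\delta\|\bs m\|_2\qquad\text{for every $k'$-sparse }\bs m .
\end{equation}
Put $\bs z_b:=S_\mu(\bs r_b)$. The update can be written as
\begin{equation}\label{eq:update}
\bs r_b=(\bs r_{b-1}-\bs z_{b-1})+(\bs I-\hS_b)\bs m_b .
\end{equation}
We claim that, for every $b\ge1$,
\begin{equation}\label{eq:claim}
\|\bs z_b\|_0<k'\qquad\text{and}\qquad\|\bs z_b\|_2\le\delta\|\bs m_b\|_2 .
\end{equation}
Assume this for all smaller indices, and set $\bs m_0:=\bs0$. Then $\bs m_1,\dots,\bs m_b$ are $k'$-sparse and satisfy $\|\bs m_i\|_2\le f_i+\delta\|\bs m_{i-1}\|_2$. It follows that $\sum_{i\le b}\|\bs m_i\|_2\le1/(1-\delta)$. Entrywise we have $|\bs r_{i-1}-\bs z_{i-1}|\le|\bs r_{i-1}|$, so \eqref{eq:leak} and \eqref{eq:update} give
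\[ \|\bs r_b\|_{(k')}\le\delta\sum_{i\le b}\|\bs m_i\|_2\le\frac\delta{1-\delta}=\mu\sqrt{k'} . \]
Thus fewer than $k'$ entries of $\bs r_b$ exceed $\mu$ in absolute value, which is the first part of \eqref{eq:claim}. Since $\|\bs r_{b-1}-\bs z_{b-1}\|_\infty\le\mu$, equation \eqref{eq:update} also gives $|\bs z_b|\le|(\bs I-\hS_b)\bs m_b|$ entrywise. The second part now follows from the first and \eqref{eq:leak}.

By \eqref{eq:claim}, $\|\bs m_b\|_2\le1/((1-\delta)F)$ for all $b$, and this norm contracts by the factor $\delta$ at each step after $F$. Therefore
\begin{equation}\label{eq:weights}
\|\bs z_B\|_2\le\frac{\delta^{B-F+1}}{(1-\delta)F},\qquad
\frac{\|\bs w\|_2^2}n=B\sum_b\bs m_b^\top\hS_b\bs m_b\le\frac{(1+\delta)B}{(1-\delta)^2F}=V .
\end{equation}
Moreover, $\bs e_j-\bs A^\top\bs w/n=\bs e_j-\sum_b\hS_b\bs m_b=\bs r_B$.

\paragraph{The noise:} Suppose that each $v_t$ is a function of the seed and $y_1,\dots,y_{t-1}$. For real $u$, the partial products of $\exp(uv_t\eta_t-u^2\sigma^2v_t^2/2)$ form a martingale. Markov's inequality then gives, for any fixed $D>0$,
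\begin{equation}\label{eq:mart}
P\big(|\bs v^\top\bs\eta|>x\sigma\sqrt D,\ \|\bs v\|_2^2\le D\big)\le2e^{-x^2/2}.
\end{equation}
This applies to $\bs w$, since $w_t=B\bs a_{t.}^\top\bs m_b$ and $\bs m_b$ depends only on earlier blocks. Taking $D=nV$ gives the first term of \eqref{eq:upper}.

\paragraph{The bias:} The average $\hS:=\bs A^\top\bs A/n$ of the $\hS_b$ also satisfies \eqref{eq:rip}. Apply \eqref{eq:mart} to each column of $\bs A$ with $D=2n$. Outside an event of probability $2/p$, regularity implies $\|\bs A^\top\bs\eta/n\|_\infty\le\lambda/2$. We now follow \cite{BRT}. Let $\bs\Delta:=\blasso-\bstar$ and let $J$ be the support of $\bstar$. Comparing the objective at $\blasso$ and at $\bstar$ gives
\[ \|\bs{A\Delta}\|_2^2/n\le\lambda\big(3\|\bs\Delta_J\|_1-\|\bs\Delta_{J^c}\|_1\big), \]
and hence $\|\bs\Delta\|_1\le4\sqrt s\|\bs\Delta\|_2$. Split $\bs\Delta$ into pieces of $k$ entries in decreasing order of magnitude. The Euclidean norms of all pieces but the first sum to at most $\|\bs\Delta\|_1/\sqrt k$. By \textbf{S1},
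\[ \|\bs{A\Delta}\|_2/\sqrt n\ge\big(\sqrt{1-\delta}-10\sqrt{s/k}\big)\|\bs\Delta\|_2\ge\tfrac12\sqrt{1-\delta}\,\|\bs\Delta\|_2 . \]
Consequently $\|\bs\Delta\|_2\le C\lambda\sqrt s$ and $\|\bs\Delta\|_1\le C\lambda s$. Finally,
\[ |\bs r_B^\top\bs\Delta|\le\|\bs z_B\|_2\|\bs\Delta\|_2+\mu\|\bs\Delta\|_1 . \]
Together with \eqref{eq:decomp} and \eqref{eq:weights}, this completes the proof.

\subsection{Proof of Lemma~\ref{le:covert}}\label{app:covert}
Write $\mathcal E:=T\tau^2$. Let $Q_{\bphi}$ be the law of the data when the signal is $\tau\bphi$. Let $L_{\bphi}$ be its likelihood ratio with respect to $Q_0$ for the first $T$ observations, and let $\bar L$ be the average of $L_{\bphi}$ over all of $\mathcal V_d$. We write $\E_0$ for expectation under $Q_0$.

\paragraph{A second moment bound:} Let $\bphi,\bphi'\in\mathcal V_d$ and $u:=\bphi^\top\bphi'\in[0,1]$. Since $\tau^2\le1/8$,
\[
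\E_0[L_{\bphi}L_{\bphi'}]=\Big(\E\, e^{\tau^2(\bs g_1^\top\bphi)(\bs g_1^\top\bphi')}\Big)^T=\big((1-\tau^2u)^2-\tau^4\big)^{-T/2}\le e^{2\mathcal Eu+T\tau^4}.
\]
For independent uniform $\bphi,\bphi'$, the variable $du$ is binomial with parameters $d$ and $1/q$. Hence
\[ \E_0\bar L^2\le\exp\big(T\tau^4+de^{2\mathcal E/d}/q\big)\le\exp\big(T\tau^4+2p^{-6c_0}\big), \]
and so
\begin{equation}\label{eq:chi}
\chi^2:=\E_0(\bar L-1)^2\le2T\tau^4+4p^{-6c_0}.
\end{equation}
This bound does not use the lower bound on $\mathcal E$.

\paragraph{The codebook:} Let $N:=\lceil e^{(1+4\epsilon)\mathcal E/2}\rceil$, and draw $\bphi_1,\dots,\bphi_N$ independently and uniformly from $\mathcal V_d$. Let $D$ be the divergence of $N^{-1}\sum_iQ_{\bphi_i}$ from $Q_0$ on the first $T$ observations. In the next display the data are generated from $Q_{\bphi_1}$. By symmetry, and by Jensen's inequality in $\bphi_2,\dots,\bphi_N$,
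\[
\E D\le\E\log\Big(\frac{L_{\bphi_1}}N+\bar L\Big)\le\E\log\Big(1+\frac{L_{\bphi_1}}N\Big)+\E|\bar L-1| .
\]
The last term equals $\E_0[\bar L|\bar L-1|]\le\chi+\chi^2$. For the other term, we use $\log(1+x)\le x^\epsilon/\epsilon$ and
\[
\E L_{\bphi_1}^\epsilon=\big(1-\epsilon(1+\epsilon)\tau^2\big)^{-T/2}\le e^{\epsilon(1+2\epsilon)\mathcal E/2}.
\]
That term is therefore at most $\epsilon^{-1}e^{-\epsilon^2\mathcal E}\le\epsilon$.

Two independent codewords have inner product above $1/2$ with probability at most $2^dq^{-d/2}$. Since $N\le2p^{c_0d}$ and $c_0\le1/16$, the probability that this occurs for some pair is at most $4(3p^{-1/8})^d<1/2$. By Markov's inequality, we can fix a codebook $\mathcal C$ with
\begin{equation}\label{eq:code}
D\le2(\epsilon+\chi+\chi^2),\qquad 0\le\bphi_i^\top\bphi_l\le1/2\quad(i\ne l).
\end{equation}

\paragraph{The adaptive rows:} For $t>T$, let $\bar\bphi_t$ be the posterior mean of $\bphi$ given $(\bs g_i,y_i)_{i<t}$, computed for the uniform prior on $\mathcal C$. This is a function of the data, whatever the true signal may be. It is nonzero because the codewords have nonnegative entries. Let $\bs P_t$ be the projection onto $\bar\bphi_t^{\perp}$. This defines the policy in (a).

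Under $Q$, given the past and $\bs g_t$, the law of $y_t$ is a mixture of the laws $\mathcal N(X,1)$. Here $X=\tau\bphi^\top\bs P_t\bs g_t$ with $\bphi$ drawn from the posterior. By the choice of $\bs P_t$, the conditional mean of $X$ is zero. Let $X'$ be defined by a second, independent posterior draw $\bphi'$. The divergence of the mixture from $\mathcal N(0,1)$ is at most its chi-square divergence, which is
\[ \E_{\bphi,\bphi'}\big[e^{XX'}-1\big]=\E_{\bphi,\bphi'}\big[e^{XX'}-1-XX'\big]\le\E_{\bphi,\bphi'}\big[(XX')^2e^{|XX'|}\big]. \]
Now average over $\bs g_t$. For fixed $\bphi,\bphi'$, the variables $X,X'$ are centered Gaussians with variance at most $\tau^2\le1/8$. The Cauchy--Schwarz inequality bounds the average by $C\tau^4$. By the chain rule,
\[ \KL(Q\,\|\,Q_0)\le D+CT'\tau^4 . \]
Together with \eqref{eq:chi} and \eqref{eq:code}, this proves (b).

\paragraph{The decoder:} We compute the average divergence of $Q_{\bphi}$ from $Q_0$ in two ways. By the chain rule,
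\[ \frac1N\sum_{\bphi\in\mathcal C}\KL(Q_{\bphi}\|\,Q_0)=\frac{\mathcal E}2+\frac{\tau^2}2\sum_{t>T}\E\|\bs P_t\bphi\|_2^2, \]
where the expectation is over the codeword and the data it generates. The same average equals $\KL(Q\,\|\,Q_0)$ plus the mutual information between $\bphi$ and the data. It is thus at most $C+\log N$. Since $\epsilon\mathcal E\ge1$, we obtain
\[ \sum_{t>T}\E\|\bs P_t\bphi\|_2^2\le C\epsilon\mathcal E/\tau^2=C\epsilon T . \]
Hence there is a deterministic time $t^*>T$ with $\E\|\bs P_{t^*}\bphi\|_2^2\le C\epsilon T/T'$. Let $\hat\bphi$ minimize $\|\bs P_{t^*}\bphi'\|_2$ over $\bphi'\in\mathcal C$. By \eqref{eq:code}, the lines spanned by distinct codewords meet at an angle of at least $\pi/3$. So at most one codeword satisfies $\|\bs P_{t^*}\bphi'\|_2<\sin(\pi/6)=1/2$. Therefore $P(\hat\bphi\ne\bphi)\le4\E\|\bs P_{t^*}\bphi\|_2^2$, which proves (c).

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
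By scaling the signal and the responses, we may take $\sigma=1$. We will choose small constants in the order $c_2$, $c_3$, $c_1$, and then take $C_0$ and $C_1$ large. Note that \textbf{S2} forces $p\ge C_0$.

\paragraph{The parameters:} Put $F:=B-H$ and
\[
\delta':=\delta\Big(1-\frac1{2B}\Big),\qquad \Lambda^2:=\frac{c_1s\log p}n,\qquad \xi:=\frac{c_2\delta}B,\qquad \epsilon:=\frac{c_3\delta}{B^3}.
\]
Take $c=\sqrt{c_1}/2$ in \eqref{eq:theta}. Since $(1-1/(2B))^B\ge1/2$, we have $\theta\le(\delta')^H\Lambda$ and $Fh\theta^2\le c_1$. Let $\ell_F:=\theta$, and for $F<b\le B$ let
\[
\ell_b:=(\delta')^{B-b}\Lambda,\qquad \alpha_b:=(\ell_b^2-\ell_{b-1}^2)^{1/2},\qquad d_b:=\Big\lceil\frac{n\alpha_b^2}{c_0\log p}\Big\rceil .
\]
Then $\ell_{b-1}/\ell_b\le\delta'$ and $\sum_b\alpha_b^2\le\Lambda^2$. If $c_1\le c_0/2$, then also
\[ 1+\sum_bd_b\le1+H+s/2\le s . \]
As $sq<p$, we can choose disjoint sets $\Gamma_b\subseteq[p]\setminus\{j\}$ of size $d_bq$, for $F<b\le B$. Let $\Gamma_F$ consist of all other coordinates, including $j$.

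Let $h_0:=\lfloor h/(B+2)\rfloor$ and $\varsigma^2:=h/h_0$. By \textbf{S2},
\begin{equation}\label{eq:h0}
\varsigma^2\le6B,\qquad \xi^2h_0\ge(c_2^2C_0/6)\,k\log p .
\end{equation}

\paragraph{The prior:} For each $b>F$, we apply Lemma~\ref{le:covert} on $\R^{\Gamma_b}$ with
\[ d=d_b,\qquad T=T_b:=bh_0,\qquad T':=\lfloor\xi h_0\rfloor,\qquad\tau=\tau_b:=\varsigma\alpha_b . \]
Let us check its hypotheses. By \eqref{eq:h0}, $1\le\xi h_0/2\le T'\le h_0$. We have $T_b\tau_b^2=bh\alpha_b^2\le c_0d_b\log p$. Since $\alpha_b^2\ge(1-\delta^2)\delta^{2H-2}\Lambda^2/4$, condition \eqref{eq:energy} gives
\[
\epsilon^2T_b\tau_b^2\ge\frac{(1-\delta_0^2)c_1c_3^2}{4B^7}\,\delta^{2H}s\log p\ge2\log(1/\epsilon)
\]
when $C_1$ is large. Finally, by \textbf{S2},
\begin{equation}\label{eq:fourth}
\sum_b\sqrt{T_b}\,\tau_b^2\le\sqrt{6Bn}\,\Lambda^2\le3c_1\le1/8 .
\end{equation}
The lemma thus supplies a codebook $\mathcal C_b$, adaptive rows and a decoder $\hat\bphi_b$. Let $\pi$ be the law of
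\[ \bstar=\theta\bs e_j+\sum_{F<b\le B}\alpha_b\bphi_b, \]
with the $\bphi_b$ independent and uniform on $\mathcal C_b$. This vector is $s$-sparse.

\paragraph{The policy:} The seed consists of independent standard Gaussian vectors $\bs g_t\in\R^p$, one for each row. To \emph{scan} a subspace means to take $h_0$ rows of the form $\varsigma\bs\Pi\bs g_t$, where $\bs\Pi$ is the orthogonal projection onto the subspace.

In a block $b\le F$, the policy scans each of $\R^{\Gamma_F},\dots,\R^{\Gamma_B}$. In a block $b>F$, it takes three steps.
\begin{enumerate}
\item Scan each of $\R^{\Gamma_b},\dots,\R^{\Gamma_B}$.
\item At this point $\R^{\Gamma_b}$ has been scanned $b$ times. Treat these scans as the first $T_b$ observations in Lemma~\ref{le:covert}. Take the $T'$ adaptive rows of that lemma on $\R^{\Gamma_b}$, multiplied by $\varsigma$, and compute $\hat\bphi_b$.
\item Form the unit vector $\bs u_b:=\big(\theta\bs e_j+\sum_{F<i\le b}\alpha_i\hat\bphi_i\big)/\ell_b$. Scan the orthogonal complement of $\bs u_b$ inside $\R^{\Gamma_F\cup\dots\cup\Gamma_{b-1}}\oplus\R\hat\bphi_b$.
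\end{enumerate}
Each block uses at most $(B+2)h_0\le h$ rows. Any remaining rows are set to zero.

\paragraph{Regularity:} Fix any $\bstar$. Let $\bs G_b$ be the sum of the projections scanned in block $b$. Then $\bs G_b=\bs I$ for $b\le F$, and
\[ \bs G_b=\bs I+\hat\bphi_b\hat\bphi_b^\top-\bs u_b\bs u_b^\top\qquad\text{for }b>F . \]
The difference of two rank-one projections has operator norm equal to the sine of the angle between their ranges. Since $\bs u_b^\top\hat\bphi_b=\alpha_b/\ell_b$, for $b>F$ we get
\begin{equation}\label{eq:G}
\|\bs G_b-\bs I\|_{\rm op}=\ell_{b-1}/\ell_b\le\delta' .
\end{equation}
This holds whether or not the decoders are correct.

The singular values of an $h_0\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt{h_0}$ with probability at least $1-2e^{-x^2/2}$ \cite[Theorem~II.13]{DS}. Condition on the past at the start of a scan. Apply this bound to each of the at most $p^k$ subspaces $\bs\Pi\R^J$ with $|J|=k$. By \eqref{eq:h0}, with probability at least $1-p^{-3}$, the rows of the scan satisfy
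\[ \Big|\frac1h\sum_t(\bs a_{t.}^\top\bs v)^2-\|\bs{\Pi v}\|_2^2\Big|\le\xi\|\bs{\Pi v}\|_2^2\qquad\text{for all $k$-sparse }\bs v . \]
Over the scans of one block, these errors sum to at most $\xi\,\bs v^\top\bs G_b\bs v\le2\xi\|\bs v\|_2^2$.

Next consider the rows of step~2. For a fixed unit vector $\bs v$, each $\bs v^\top\bs P_t\bs g_t$ is conditionally a centered Gaussian with variance at most one. Therefore
\[ \E\exp\Big(\frac14\sum_t(\bs v^\top\bs P_t\bs g_t)^2\Big)\le2^{T'/2}. \]
Take a $1/2$-net of the unit sphere of each $\R^J$ with $|J|=k$. These nets have at most $(5p)^k$ points in total. By Markov's inequality and a union bound, with probability at least $1-p^{-3}$ the rows of step~2 satisfy
\[ \frac1h\sum_t(\bs a_{t.}^\top\bs v)^2\le\frac{C(T'+k\log p)}{h_0}\le C\xi\qquad\text{for all $k$-sparse unit }\bs v, \]
where $C$ is an absolute constant.

We have used at most $B(B+2)\le p^2$ events. So, with probability at least $1-1/p$, every block and every $k$-sparse unit vector satisfy $|\bs v^\top(\hS_b-\bs G_b)\bs v|\le C\xi$. Choose $c_2$ so that $C\xi\le\delta/(2B)$. By \eqref{eq:G}, the policy is regular.

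\paragraph{Indistinguishability:} The pairs $(\bs g_t,y_t)$ determine all the data. Consider a modified experiment in which $\bstar\sim\pi$, but every response in step~3 is replaced by its noise term $\eta_t$. Let $\tilde P$ be the resulting law.

Couple the two experiments by using the same signal, seed and noise. The decoders do not use the responses of step~3, so they agree in the two experiments. Suppose that all decoders are correct. Then $\ell_b\bs u_b$ is the restriction of $\bstar$ to $\Gamma_F\cup\dots\cup\Gamma_b$. Every row in step~3 is therefore orthogonal to $\bstar$, and the two experiments coincide. By Lemma~\ref{le:covert}(c),
\[ \TV(P_\pi,\tilde P)\le\sum_{b>F}\frac{C\epsilon T_b}{T'}\le\frac{C\epsilon B^2}\xi=\frac{Cc_3}{c_2}. \]

Under both $\tilde P$ and $P_{\bs0}$, the pairs $(\bs g_t,y_t)$ fall into the following independent families:
\begin{enumerate}
\item[(i)] for each $b>F$, the observations used in Lemma~\ref{le:covert} on $\R^{\Gamma_b}$;
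\item[(ii)] the scans of $\R^{\Gamma_F}$ in the first $F$ blocks;
\item[(iii)] all other pairs, which have the same law in the two cases.
\end{enumerate}
The divergence for family (ii) is $Fh\theta^2/2\le c_1/2$. Lemma~\ref{le:covert}(b) and \eqref{eq:fourth} then give
\[ \KL(\tilde P\,\|\,P_{\bs0})\le C\big(c_3+c_1+Hp^{-3c_0}\big). \]
Condition \eqref{eq:energy} implies $H\le C\log p$. By Pinsker's inequality, $\TV(P_\pi,P_{\bs0})\le1/10$ once $c_3$ and $c_1$ are small and $C_0$ is large.

If $\mathcal R<\theta/2$, comparing an estimator with $\theta/2$ would give a test of $P_{\bs0}$ against $P_\pi$ with both error probabilities at most $0.05$. This would force $\TV(P_\pi,P_{\bs0})\ge0.9$, a contradiction.

\subsection{Proof of Lemma~\ref{le:na}}\label{app:na}
\paragraph{Upper bound:} Let $\bs A$ be regular. Run the recursion for $\bs m_b$ and $\bs r_b$ indefinitely, with $F=1$ and with every $\hS_b$ replaced by $\hS$. The proof of \eqref{eq:claim} used only \eqref{eq:rip}, so $\|\bs m_b\|_2\le\delta^{b-1}$ and $\bs z_b\to\bs0$. Hence $\bs w:=\bs A\sum_b\bs m_b$ is feasible for \eqref{eq:program} with the value of $\mu$ in Algorithm~\ref{alg:w}, and $\|\bs w\|_2^2/n\le2/(1-\delta)^2$. The solution of \eqref{eq:program} obeys the same bound. Under a non-adaptive policy it is independent of $\bs\eta$. The upper bound follows from \eqref{eq:decomp} and the bound $\|\bs\Delta\|_1\le C\lambda s$ of Appendix~\ref{app:upper}.

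\paragraph{Lower bound:} Take $\sigma=1$. By \textbf{S2} and the singular value bound above, with probability at least $1-1/p$ the standard Gaussian rows $\bs g_t$ satisfy \eqref{eq:rip} with order $k+1$ and constant $\delta/4$. For these rows, the signals $\bs0$ and $\bs e_j/\sqrt n$ give laws at divergence $1/2$, and hence at total variation distance at most $1/2$. Thus $\mathcal R_{\rm na}\ge1/(2\sqrt n)$.

Now let $\nu:=\delta/(8\sqrt k)$, and put $a_{tj}:=g_{tj}$ and $a_{tl}:=g_{tl}-\nu g_{tj}$ for $l\ne j$. Then $\bs a_{t.}^\top\bs v=\bs g_t^\top\bs v'$, where $\bs v':=\bs v-\nu(\sum_{l\ne j}v_l)\bs e_j$. If $\bs v$ is $k$-sparse, then $\bs v'$ is $(k+1)$-sparse and $\|\bs v'-\bs v\|_2\le\delta\|\bs v\|_2/8$. This policy is therefore regular.

Let $d:=s-1$ and $\tau^2:=cd\log p/n$, with $c$ small. Draw $\bphi$ uniformly from $\mathcal V_d$, placed on coordinates other than $j$, and set $\bstar:=\tau\bphi+\nu\tau\sqrt d\,\bs e_j$. Then $y_t=\tau\bs g_t^\top\bphi+\eta_t$. By \eqref{eq:chi} with $T=n$ and by \textbf{S2}, the law of the data is within $1/10$ in total variation of its law for $\bstar=\bs0$. Hence
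\[ \mathcal R_{\rm na}\ge\nu\tau\sqrt d/2\ge c\,\delta s\sqrt{\log p/(kn)} . \]

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
By definition, $\delta^{H}\sqrt{s\log p}=\delta^{H-B^*}$ and $\delta^{-\omega}=(B^*)^4$. Since $B^*\to\infty$ as $p\to\infty$, we may assume that $1\le\omega\le B^*/2-1$.

\paragraph{Upper bound:} Apply Theorem~\ref{th:upper} with $x=3$. If $B\le B^*-\omega$, take $F=1$ and note that $\sqrt B\le(B^*)^4\le\psi$. If $B\ge B^*+\omega$, take $F=\lceil B-B^*\rceil$. Then $\sqrt{B/F}\le\psi$ and $\delta^{B-F+1}\sqrt{s\log p}\le1\le\psi$. If $|B-B^*|<\omega$, the choice $F=1$ gives the bound with $(B^*)^4$ in place of $\psi$.

\paragraph{Lower bound:} Since $\mathcal R\ge\mathcal R_{\rm na}$, Lemma~\ref{le:na} supplies the term $s\sqrt{\log p/k}$. It also settles the case $B>2B^*$, in which $\psi\le\sqrt2$. Suppose that $B\le2B^*$, and take
\[ H:=\min\{B,\lfloor B^*-\omega\rfloor\}. \]
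Then $4H\le s$ and $\delta^{2H}s\log p\ge(B^*)^8$, so \eqref{eq:energy} holds for large $p$. Theorem~\ref{th:lower} bounds $\sqrt n\,\mathcal R/\sigma$ from below by a constant times the minimum in \eqref{eq:theta}. There are three cases.
\begin{enumerate}
\item If $B\le B^*-\omega$, then $H=B$ and the minimum is $\psi\ge(B^*)^4$.
\item If $B\ge B^*+\omega$, then $B-H\le3(B-B^*)$ and the minimum is at least $\psi/\sqrt3$.
\item If $|B-B^*|<\omega$, then $B-H\le3\omega$ and the minimum is at least $c\sqrt{B^*/\log B^*}$.
\end{enumerate}
This proves the stated rate.

\paragraph{The threshold:} If $\liminf B/B^*>1$, then eventually $B\ge B^*+\omega$ and $\psi$ is bounded. Since $s^2\log p=O(k)$, we get $\mathcal R=O(\sigma/\sqrt n)$. Otherwise there is a subsequence along which $B\le(1+o(1))B^*$. Along it, the lower bound tends to infinity in each of the three cases. This completes the proof.

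\end{document}
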